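# Asymptotic Inadmissibility of Maximum Spacing Estimates in Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum spacing (MSP) method was designed for models in which the density behaves like $(x-\mu)^{\alpha-1}$ at an unknown threshold $\mu$. We consider a smooth class of such models with unknown shape, including the three parameter Weibull and gamma models, and find the limit law of the MSP-estimate for every $\alpha>0$. The estimate of $\mu$ is asymptotically efficient for squared error if and only if $\alpha=1$ or $\alpha\ge2$. For all other $\alpha$, one fixed modification of the method has strictly smaller asymptotic mean square error. In it, each interior observation contributes the harmonic mean of its two adjacent spacings. The modification has the same limit laws as the MSP method when $\alpha=1$ or $\alpha\ge2$, and for the remaining parameters. It has no tuning constant and is $L^1$ consistent in every unimodal family. Finally, for decreasing densities with $\alpha<1$, power divergences close enough to the Kullback-Leibler information also improve on the MSP-estimate of $\mu$. For these models this answers a question of Ranneby (1984).

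*Key words and phrases:* Estimation, Spacings, Maximum spacing method, Threshold parameter, Non-regular model, Pitman estimator

*AMS subject classification:* 62F12, 62E20, 62C15

## 1 Introduction

The maximum spacing (MSP) method of Cheng and Amin (1983) and Ranneby (1984) is meant to match maximum likelihood (ML) in regular models and to keep working when the likelihood is unbounded. Its standard examples are the three parameter Weibull and gamma distributions, whose densities behave like $(x-\mu)^{\alpha-1}$ at the threshold $\mu$. For $\alpha>2$ the MSP-estimator is asymptotically efficient. For $\alpha<2$, Cheng and Amin showed that it estimates $\mu$ with an error of order $n^{-1/\alpha}$.

Can the method be improved? Ranneby (1984) asked whether another information measure might do better than the Kullback-Leibler information. This led to the generalized maximum spacing (GMSP) methods, whose consistency was established by Ekström (2001), extending Shao and Hahn (1999). In regular models nothing is gained to first order, and with simple spacings every other choice loses efficiency (Ghosh and Jammalamadaka (2001)). For the Weibull model, however, simulations by Ghosh and Jammalamadaka suggest that the mean square error can be reduced. The later distribution theory, e.g. Kuljus and Ranneby (2019) and Ekström, Mirakhmedov and Jammalamadaka (2020), concerns regular models. For $\alpha<2$ we know of no general limit law for the MSP-estimator of $\mu$, and of no proof that another spacings method is asymptotically better.

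More is known about likelihood methods. Woodroofe (1972, 1974) and Smith (1985) treat local ML-estimators for $\alpha>1$. Cheng and Iles (1987) and Hall and Wang (2005) repair the likelihood near the threshold. Ibragimov and Has'minskii (1981, Chapters V and VI) derive the Poisson limit of the likelihood and show that Bayes estimators, and that of Pitman (1939), are asymptotically efficient. We use this limit and this benchmark.

In section 2 we obtain the limit law of the MSP-estimator and show that a single general-purpose spacings method improves on it at every shape where it is inefficient, with no first order loss elsewhere. The comparison holds outcome by outcome: in the limit, the new estimate always lies between the MSP-estimate and Pitman's estimate. The method combines simple spacings with the second-order spacings recommended by Roeder (1990), but gives the latter a negative weight. A different modification of the product of spacings was proposed for the Weibull model by Jiang (2013). In section 3 we return to Ranneby's question as he posed it, and answer it affirmatively for decreasing densities with $\alpha<1$. Proofs are given in section 4.

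## 2 Results for MSP-estimates and harmonic spacing estimates

Let $\xi_1,\dots,\xi_n$, $n\ge3$, be an i.i.d. sample from $P_0$, with ordered values $-\infty=\xi_{(0)}<\xi_{(1)}<\dots<\xi_{(n+1)}=\infty$. For a distribution $P$ with density $f_P$ and distribution function $F_P$, put $D_j=D_j(P)=F_P(\xi_{(j+1)})-F_P(\xi_{(j)})$. The MSP-estimator maximizes
$$M_n(P)=\sum_{j=0}^n\log D_j .$$
We define the *harmonic spacing (HSP) estimator* as a maximizer of
$$H_n(P)=\log D_0+\sum_{i=2}^{n-1}\log\frac{2D_{i-1}D_i}{D_{i-1}+D_i}+\log D_n, \tag{1}$$
where $H_n=-\infty$ if a spacing vanishes. Apart from end terms, $H_n$ is twice the criterion based on simple spacings minus the criterion based on second-order spacings. Like $M_n$, it is bounded above, is concave in $F_P$, and involves the model only through the values $F_P(\xi_i)$.

**Theorem 1** *Let $P_0$ have a unimodal density. With probability one, every sequence $\{P_n\}$ of distributions with unimodal densities such that $\liminf n^{-1}(H_n(P_n)-H_n(P_0))\ge0$ satisfies $\int|f_{P_n}-f_{P_0}|\,dx\to0$.*

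Now let $P_\theta$, $\theta=(\mu,\eta)$, have density $f(x-\mu;\eta)$, where $\mu\in R$, $\eta=(\eta_1,\dots,\eta_p)$ ranges over an open set on which $\eta_1>0$, and
$$f(x;\eta)=x^{\eta_1-1}e^{k(x;\eta)}\quad(x>0),\qquad f(x;\eta)=0\quad(x\le0).$$
The corresponding distribution function is $F(x;\eta)$. All parameters are unknown. The true value is $\theta_0=(\mu_0,\eta_0)$, and $\alpha$ denotes the true value of the shape $\eta_1$. Throughout, criteria are maximized subject to $\mu<\xi_{(1)}$.

**Assumption $A_1$:** The function $k$ is twice continuously differentiable. There are constants $0<\delta<1$ and $C$ such that, for $\eta$ near $\eta_0$:

- (i) $k$ and its first two derivatives in $\eta$ are bounded in absolute value by $C(1+x^C)$;
- (ii) each derivative of total order at most two, taken $i\ge1$ times in $x$, is bounded in absolute value by $C(x^{\delta-i}+x^C)$;
- (iii) $\partial_xk\le-x^{\delta-1}$ for $x\ge C$.

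**Assumption $A_2$:** The Fisher information $I_\eta$ for $\eta$ at $\theta_0$ is nonsingular. If $\alpha>2$, so is the Fisher information $I_\theta$ for $\theta$.

**Assumption $A_3$:** The densities are unimodal, and $L^1$ convergence of $f_{P_\theta}$ to $f_{P_{\theta_0}}$ implies $\theta\to\theta_0$.

The Weibull and gamma models satisfy these assumptions at every $\theta_0$. In $A_1$ take any $\delta<\min(1,\alpha)$. Assumption $A_2$ holds because the scores are linearly independent. Assumption $A_3$ follows from the convergence of types theorem, since these families degenerate as the shape tends to zero, and tend to an extreme value or normal type as it tends to infinity.

Under $A_1$ we have $F(x;\eta_0)\sim c_0x^\alpha$ as $x\downarrow0$, for some $c_0>0$. Put $a_n=(c_0n)^{-1/\alpha}$.

To describe the limit for $\alpha<2$, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $R^+$, and put
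$$X_i=\Gamma_i^{1/\alpha},\qquad d_i=X_i-X_1,\qquad d=(d_2,d_3,\dots).$$
The $X_i$ represent the smallest observations, measured from $\mu_0$ in units of $a_n$. Estimating the threshold amounts to predicting $X_1$ from $d$. For a trial value $y>0$ of $X_1$, write $y_i=d_i+y$ and
$$W_j=y_{j+1}^\alpha-y_j^\alpha,\qquad m_j=\frac1{W_j}\int_{y_j}^{y_{j+1}}\frac1x\,\alpha x^{\alpha-1}dx,\qquad h_i=\frac{W_im_{i-1}+W_{i-1}m_i}{W_{i-1}+W_i},$$
for $j\ge1$ and $i\ge2$. Define
$$\lambda(y)=\lim_{N\to\infty}\lambda_N(y),\qquad \lambda_N(y)=\alpha y_N^{\alpha-1}-(\alpha-1)\sum_{i=2}^N\frac1{y_i}, \tag{2}$$
and
$$\begin{aligned}
\Phi_0(y)&=\alpha-y\lambda(y),\\
\Phi_H(y)&=\Phi_0(y)+(\alpha-1)\,y\sum_{i\ge2}(h_i-1/y_i),\\
\Phi_M(y)&=\Phi_0(y)+(\alpha-1)\,y\sum_{i\ge2}(m_{i-1}-1/y_i).
\end{aligned}$$
By Lemmas 1 and 2 below, these functions are well defined and have unique zeros $Y_0$, $Y_H$ and $Y_M$, which depend only on $d$. Pitman's choice is $Y_P=E[X_1\mid d]$.

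**Example:** If $\alpha=1$, all three functions equal $1-y$. If $\alpha=1/2$ and $u_i=\sqrt{y_i}$, then $Y_M$ and $Y_H$ solve, respectively,
$$\sum_{i\ge2}\frac{y}{u_{i-1}u_i}=1\qquad\text{and}\qquad\sum_{i\ge2}\frac{y\,(u_{i-1}-u_i+u_{i+1})}{u_{i-1}u_iu_{i+1}}=1 .$$

**Theorem 2** *Suppose that $A_1$-$A_3$ hold. With probability tending to one, the MSP- and HSP-estimators exist. Let $\hat\theta=(\hat\mu,\hat\eta)$ be either of them.*

- *(i) If $\alpha<2$, then $(\hat\mu-\mu_0)/a_n$ converges in distribution to $X_1-Y_M$ for the MSP-estimator, and to $X_1-Y_H$ for the HSP-estimator.*
- *(ii) If $\alpha=2$, then $(c_0n\log n)^{1/2}(\hat\mu-\mu_0)\xrightarrow{D}N(0,1)$.*
- *(iii) If $\alpha>2$, then $\sqrt n(\hat\theta-\theta_0)\xrightarrow{D}N(0,I_\theta^{-1})$.*

*In cases (i) and (ii), $\sqrt n(\hat\eta-\eta_0)\xrightarrow{D}N(0,I_\eta^{-1})$.*

The normal limits are the efficient ones (cf. Smith (1985)). For $\alpha<2$, define the asymptotic mean square error by
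$$R(\hat\mu)=\lim_{K\to\infty}\limsup_{n\to\infty}E\min\{K,(\hat\mu-\mu_0)^2/a_n^2\}.$$
For the two estimators it equals $R_M=E(X_1-Y_M)^2$ and $R_H=E(X_1-Y_H)^2$. The benchmark for efficiency is $R_P=E(X_1-Y_P)^2$, the least risk of a translation equivariant estimator in the limit model. Our main result is the following.

**Theorem 3** *Almost surely,*
$$Y_M<Y_H<Y_0<Y_P\quad\text{if }0<\alpha<1,\qquad\qquad Y_P<Y_0<Y_H<Y_M\quad\text{if }1<\alpha<2,$$
*and all four equal $1$ if $\alpha=1$. Consequently $R_M=R_H=R_P=1$ if $\alpha=1$, while*
$$R_P<R_H<R_M<\infty\qquad\text{for every }\alpha\in(0,1)\cup(1,2).$$

Thus, under $A_1$-$A_3$, the HSP-estimator is asymptotically never worse than the MSP-estimator, and it is strictly better whenever the latter is inefficient. It achieves this without knowledge of $\alpha$, although the required correction changes direction at $\alpha=1$.

The improvement is by a constant factor, which we have not evaluated, and it does not reach Pitman's bound. The function $\Phi_0$ corresponds to a likelihood whose first factor is replaced by $D_0$, and its zero is closer still to $Y_P$. That repair only addresses a singularity at the smallest observation. Unlike (1), it remains unbounded for normal mixtures and for the class of unimodal densities.

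## 3 Results for GMSP-estimates based on power divergences

The HSP-method keeps the Kullback-Leibler information and changes its approximation. We now keep simple spacings and change the information measure. For $0<\gamma\le1/2$, let $(\hat\mu_\gamma,\hat\eta_\gamma)$ maximize
$$\sum_{j=0}^nD_j(P_\theta)^\gamma\qquad\text{subject to }\mu<\xi_{(1)}.$$
This is the GMSP-estimator with $\Psi(x)=x^\gamma$. The value $\gamma=1/2$ corresponds to the Hellinger distance, and $\gamma\downarrow0$ to the MSP-method.

**Theorem 4** *Let $0<\alpha<1$. There is a $\gamma_0>0$, depending only on $\alpha$, with the following property. If $A_1$-$A_3$ hold and $f(\cdot\,;\eta)$ is decreasing on $R^+$ for $\eta$ near $\eta_0$, then*
$$R(\hat\mu_\gamma)<R_M\qquad\text{for all }0<\gamma<\gamma_0 .$$

The theorem covers the Weibull and gamma models at every shape below one. In contrast to Theorem 3, this gain has a price, since by the result of Ghosh and Jammalamadaka (2001) the same method is inefficient in regular models. We have not determined whether $\gamma=1/2$ itself gives a gain for some $\alpha$, or whether a change of $\Psi$ alone can help when $1<\alpha<2$.

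## 4 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $E_j=\Gamma_{j+1}-\Gamma_j$.

### 4.1 Proofs of results presented in section 2

**Proof of Theorem 1.** Put $f=f_{P_0}$, $g_n=f_{P_n}$ and $Z_j=D_j(P_n)/D_j(P_0)$. The harmonic mean is increasing and homogeneous. Hence the $i$th of the $n$ terms of $H_n(P_n)-H_n(P_0)$ is at most $\log\max(Z_{i-1},Z_i)$.

The $D_j(P_0)$ are distributed as independent standard exponential variables divided by their sum (Pyke (1965)). Fourth moments and the Borel-Cantelli Lemma give $\sum_j\log^2(nD_j(P_0))=O(n)$ almost surely. Since $(\log^+x)^2\le x$ and $\sum_jD_j(P_n)=1$, it follows that $\sum_j(\log^+Z_j)^2\le Cn$, whatever $P_n$ is. By the Cauchy-Schwarz inequality, any $l$ terms therefore contribute at most $C\sqrt{ln}$. Fix an outcome for which this bound and the Glivenko-Cantelli Theorem hold.

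Let $b_n$ be a mode of $g_n$, so that $g_n(x)\le1/|x-b_n|$. By Helly's theorem, every subsequence has a further subsequence along which $b_n\to b\in[-\infty,\infty]$ and $g_n\to g$ pointwise off $b$. The limit $g$ is monotone on each side of $b$, and $\int g\le1$.

Choose finitely many non-overlapping compact intervals $C_k$, of total $P_0$-probability at least $1-\varepsilon$, which avoid $b$ and on which $f$ is bounded away from zero. For all but two observations in $C_k$, both adjacent spacings lie in $C_k$. For these, $\max(Z_{i-1},Z_i)\le\sup_{C_k}g_n/\inf_{C_k}f$. By monotonicity, $\sup_{C_k}g_n\to\sup_{C_k}g$. The hypothesis and the inequality $\log z\le2(\sqrt z-1)$ now give
$$0\le2\sum_kP_0(C_k)\left\{\Big(\sup_{C_k}g\Big/\inf_{C_k}f\Big)^{1/2}-1\right\}+C\sqrt\varepsilon .$$
Subdivide the intervals indefinitely, and then let $\varepsilon\to0$. This yields $\int\sqrt{fg}\ge1$, so $g=f$ almost everywhere. Scheffé's theorem completes the proof. $\square$

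Two lemmas on the limit model are needed next.

**Lemma 1** *Let $0<\alpha<2$. Almost surely, the limit in (2) exists locally uniformly on $[0,\infty)$, and*
$$\lambda(y)-\lambda(X_1)=(\alpha-1)\sum_{i\ge2}\Big(\frac1{X_i}-\frac1{y_i}\Big). \tag{3}$$
*Given $d$, the variable $X_1$ has a density $\pi(y)$ proportional to $y^{\alpha-1}\exp(-\int_0^y\lambda)$. In particular, $(y\pi(y))'=\Phi_0(y)\pi(y)$.*

**Proof.** By Taylor's formula,
$$\lambda_{N+1}(X_1)-\lambda_N(X_1)=(\alpha-1)\Gamma_N^{-1/\alpha}(E_N-1)+O\big((E_N+E_N^2)\Gamma_N^{-1-1/\alpha}\big).$$
The remainders are summable. The leading terms are the increments of a martingale transform, which converges because $\sum\Gamma_N^{-2/\alpha}<\infty$. Since $y_N^{\alpha-1}-X_N^{\alpha-1}\to0$ and $\sum X_i^{-2}<\infty$, locally uniform convergence and (3) follow.

The joint density of $X_1,\dots,X_N$ is $\alpha^N\prod x_i^{\alpha-1}\exp(-x_N^\alpha)$. Given $d_2,\dots,d_N$, the density of $X_1$ is therefore proportional to $y^{\alpha-1}\exp(-\int_0^y\lambda_N)$. By martingale convergence, these conditional laws converge weakly to the conditional law given $d$, which is concentrated on $(0,\infty)$. The unnormalized densities converge locally uniformly on $(0,\infty)$, and this identifies the limit. $\square$

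**Lemma 2** *Let $0<\alpha<2$. For $i\ge2$ and $y>0$,*
$$1/y_i<h_i<m_{i-1}<1/y_{i-1}. \tag{4}$$
*Almost surely, each of $\Phi_0,\Phi_H,\Phi_M$ is continuous and has exactly one zero, being positive to its left and negative to its right.*

**Proof.** In the variable $u=x^\alpha$, the number $m_j$ is the ordinary average of the decreasing, strictly convex function $u^{-1/\alpha}$ over an interval of length $W_j$. Monotonicity gives the last two inequalities in (4). The averages of $u-y_i^\alpha$ over the two intervals adjacent to $y_i^\alpha$ are $-W_{i-1}/2$ and $W_i/2$, and these cancel under the weights defining $h_i$. Jensen's inequality thus gives $h_i>1/y_i$.

By (4) and telescoping, the series defining $\Phi_H$ and $\Phi_M$ converge locally uniformly, with sums in $(0,1/y)$. Also, by (3),
$$\Phi_0''(y)=-2(\alpha-1)\sum_{i\ge2}d_i/y_i^3 . \tag{5}$$
The function $\Phi_0$ is negative somewhere, since otherwise $y\pi(y)$ would be nondecreasing and $\pi$ would not be integrable. Let $b_i$ stand for $1/y_i$, $h_i$ or $m_{i-1}$, according to which function $\Phi$ is considered. Note that
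$$(\alpha-1)m_j=\frac{d}{dy}\log W_j,\qquad(\alpha-1)h_i=-\frac d{dy}\log\Big(\frac1{W_{i-1}}+\frac1{W_i}\Big). \tag{6}$$

Let $\alpha>1$. Each $m_j$ decreases in $y$, since both endpoints of its interval move to the right. So $1/W_j$ is log-convex in $y$. Sums of log-convex functions are log-convex, and hence $h_i$ is nonincreasing by (6). It follows that
$$\frac{\Phi(y)}y=\frac\alpha y+\lim_{N\to\infty}\Big\{(\alpha-1)\sum_{i=2}^Nb_i-\alpha X_N^{\alpha-1}\Big\}$$
is strictly decreasing. By (5), $\Phi_0$ is concave. Since $\Phi_0(0)=\alpha$ and $\Phi_0$ is negative somewhere, it tends to $-\infty$. The bounds $\Phi_0\le\Phi\le\Phi_0+\alpha-1$ show that $\Phi$ changes sign.

Let $\alpha<1$. Then $\Phi=\alpha-(1-\alpha)\sum_{i\ge2}yb_i$. The number $ym_j$ is the mean of $1/x$ over $(1+d_j/y,\,1+d_{j+1}/y)$ with weight $x^{\alpha-1}$. It is strictly increasing in $y$ and tends to zero as $y\downarrow0$. So $1/W_j$ is strictly log-convex in $\log y$, and (6) shows that $yh_i$ is strictly increasing too. Thus $\Phi$ is strictly decreasing. Finally, $\Phi_M\le\Phi\le\Phi_0$ and $\Phi_M(0+)=\alpha$, so $\Phi$ changes sign.

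For $\alpha=1$ we have $\Phi(y)=1-y$. $\square$

**Proof of Theorem 2.** Theorem 5 of Ekström (2001) gives $L^1$ consistency, in any unimodal family, of estimators whose normalized GMSP criterion is asymptotically at least its value at $P_0$. It applies to $\Psi(x)=\log x$ and to $\Psi(x)=x^\gamma$, $0<\gamma<1$. By that result, Theorem 1 and $A_3$, each criterion is, with probability tending to one, smaller outside any given neighbourhood of $\theta_0$ than at $\theta_0$. Hence maximizers exist, are stationary points, and are consistent.

Take $\mu_0=0$, and represent the sample by $F(\xi_{(i)};\eta_0)=\Gamma_i/\Gamma_{n+1}$. Almost surely,
$$\xi_{(i)}/a_n\to X_i\ \text{ for each } i,\qquad a_n/\xi_{(i)}\le C/X_i\ \text{ for all }i\le n\text{ and large }n. \tag{7}$$
Put $s=-\hat\mu$, $t_i=\xi_{(i)}+s$, $t=t_1$ and $\hat\alpha=\hat\eta_1$. Both $s$ and $t$ are $o_P(1)$. For (i) it suffices to show that $t/a_n$ converges in probability to the zero of $\Phi$, where $\Phi=\Phi_M$ or $\Phi_H$.

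Since $s>-\xi_{(1)}$,
$$\xi_{(i)}+us\ge\rho\,\xi_{(i)}\quad(i\ge2,\ 0\le u\le1),\qquad\text{where }\rho=1-\xi_{(1)}/\xi_{(2)},\quad1/\rho=O_P(1). \tag{8}$$
Suppose that $\varphi(x,\eta)$ is continuous and $|\varphi|\le C(x^{-\beta}+x^C)$ with $0\le\beta<\alpha$. Truncation to a compact interval, (8) and the law of large numbers give
$$n^{-1}\sum_{i\ge2}\varphi(\xi_{(i)}+us,\eta)\xrightarrow{P}E\varphi(\xi_1,\eta_0), \tag{9}$$
uniformly for $0\le u\le1$ and $\eta$ between $\eta_0$ and $\hat\eta$.

*Step 1: the estimating equations.* We compare them with likelihood equations, as is done for regular models by Cheng and Amin (1983) and Anatolyev and Kosenok (2005). For a function $r$, let $\bar r_j$ be its mean over $(t_j,t_{j+1})$ with weight $f(\cdot\,;\hat\eta)$, where $t_0=0$ and $t_{n+1}=\infty$. Let $\mathcal A$ denote
$$\mathcal A_M(r)=\sum_{j=1}^n\bar r_j\qquad\text{or}\qquad\mathcal A_H(r)=\sum_{i=2}^{n-1}\frac{D_i\bar r_{i-1}+D_{i-1}\bar r_i}{D_{i-1}+D_i}+\bar r_n ,$$
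according to the method. Differentiating the criterion at $\hat\theta$ gives
$$\frac{f(t)}{F(t)}+\mathcal A(\partial_x\log f)=0,\qquad\overline{(\nabla_\eta\log f)}_0+\mathcal A(\nabla_\eta\log f)=0. \tag{10}$$
Here $tf(t)/F(t)=\hat\alpha+O(t^\delta)$. For both methods,
$$\Big|\mathcal A(r)-\sum_{i=2}^nr(t_i)\Big|\le2\int_t^{t_n}|r'|\,dx+|\bar r_n|+|r(t_n)|. \tag{11}$$
For $r=1/x$, monotonicity gives the sharper bounds
$$\sum_{i=3}^n1/t_i\le\mathcal A(1/x)\le\overline{(1/x)}_1+\sum_{i=2}^n1/t_i . \tag{12}$$
Thus $e_n=t\{\mathcal A(1/x)-\sum_{i\ge2}1/t_i\}$ lies in $[-1,1]$.

By $A_1$(iii), $t_n=O_P((\log n)^{1/\delta})$, and the conditional law beyond $t_n$ is eventually dominated by a Pareto law of any fixed index. So for $r$ of polynomial growth, the last two terms in (11) are $O_P(L_n)$, where $L_n$ denotes a sufficiently large power of $\log n$. Put $\ell(s,\eta)=\sum_{i\ge2}\log f(\xi_{(i)}+s;\eta)$. Then (10), (11) and $A_1$ give
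$$\partial_s\ell(s,\hat\eta)+B/t=O_P(L_n),\qquad B=\hat\alpha+(\hat\alpha-1)e_n+o_P(1), \tag{13}$$
$$\nabla_\eta\ell(s,\hat\eta)=O_P(L_n+|\log t|). \tag{14}$$
If $\alpha\ge1$, then $1/2\le B\le2\alpha$ with probability tending to one. Since $\partial_s\ell=O_P(n^2)$ by (8), we then have $|\log t|=O_P(\log n)$.

We shall also use the following fact. Suppose that $\alpha<2$ and that $y=t/a_n$ is bounded away from $0$ and $\infty$ in probability. Then
$$e_n=y\sum_{i\ge2}(b_i-1/y_i)+o_P(1), \tag{15}$$
with $b_i=m_{i-1}$ or $h_i$. Indeed, the individual terms converge by (7), because $f(a_nx;\hat\eta)/f(a_n;\hat\eta)\to x^{\alpha-1}$ locally uniformly. The terms beyond the $N$th contribute $O(t/t_N)$, by telescoping.

*Step 2: the threshold for $\alpha<1$.* For every $\varepsilon>0$ we have $|\partial_xk|\le\varepsilon/x+C_\varepsilon(1+x^C)$. Moreover $\mathcal A(1+x^C)=O_P(n)$, whereas $\mathcal A(1/x)/n\to\infty$ in probability by (12), because $E\xi_1^{-1}=\infty$. Hence $\mathcal A(\partial_xk)=o_P(\mathcal A(1/x))$, and (10) gives
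$$t\,\mathcal A(1/x)\xrightarrow{P}\alpha/(1-\alpha). \tag{16}$$

If $t\ge\xi_{(N)}$, the lower bound in (12) makes the left side of (16) at least $(N-2)/2$. So $t=O_P(a_n)$. In the upper bound, $\sum_{i\ge2}1/t_i=O_P(1/a_n)$ by (7) and (8), while $t\,\overline{(1/x)}_1\to0$ as $t/t_2\to0$. So $a_n/t=O_P(1)$. Now (7), (8), (15) and (16) show that $\Phi(t/a_n)\to0$ in probability. Lemma 2 gives the assertion.

*Step 3: the other parameters for $\alpha\le1$, and the threshold for $\alpha=1$.* Let $0<\beta<\alpha\le1$. By $A_1$ and (8),
$$|\nabla_\eta\ell(s,\hat\eta)-\nabla_\eta\ell(0,\hat\eta)|\le C\sum_{i\ge2}|\log(1+s/\xi_{(i)})|+O_P(n|s|)=O_P(n|s|^\beta).$$
Write $U=(U_s,U_\eta)=\nabla\ell(0,\eta_0)$. For every $\alpha$ we have $U_\eta/\sqrt n\xrightarrow{D}N(0,I_\eta)$. A Taylor expansion in $\eta$, with (9) and (14), gives
$$(I_\eta+o_P(1))(\hat\eta-\eta_0)=U_\eta/n+O_P(|s|^\beta+L_n/n). \tag{17}$$

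Let $\alpha=1$. Then $\hat\alpha-1=O_P(n^{-1/2}+|s|^{1/2})$, and $\sum_{i\ge2}1/t_i=O_P(n\log n)$. If $s<0$, then $|s|<\xi_{(1)}=O_P(1/n)$. If $s\ge0$, then $s^{1/2}/t_i\le s^{1/4}\xi_{(i)}^{-3/4}$. In either case $(\hat\alpha-1)\sum_{i\ge2}1/t_i=o_P(n)$. By (9),
$$n^{-1}\partial_s\ell(s,\hat\eta)\xrightarrow{P}E\,\partial_xk(\xi_1;\eta_0)=-f(0+;\eta_0)=-c_0 .$$
Since $B\to1$, equation (13) gives $t/a_n\to1$.

Thus $s=O_P(a_n)$ for all $\alpha\le1$. Taking $\beta>\alpha/2$ in (17) proves the assertion about $\hat\eta$.

*Step 4: $\alpha>1$.* Let $J$ be the average of $-\nabla^2\ell$ over the segment from $(0,\eta_0)$ to $(s,\hat\eta)$. By (13) and (14),
$$J\begin{pmatrix}s\\ \hat\eta-\eta_0\end{pmatrix}=U+\begin{pmatrix}B/t\\0\end{pmatrix}+O_P(L_n). \tag{18}$$
By (9), $J_{\eta\eta}/n\to I_\eta$ and $J_{s\eta}=O_P(n)$. If $\alpha>2$, then $J/n$ converges to the information matrix for $(s,\eta)$. The information identity holds here because $f$, $\partial_xf$ and $\nabla_\eta f$ vanish at $0+$.

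If $\alpha\le2$, put
$$G=\int_0^1\sum_{i\ge2}(\xi_{(i)}+us)^{-2}du=\sum_{i\ge2}\frac1{\xi_{(i)}t_i}.$$
Then $G/n\to\infty$ in probability, since $E\xi_1^{-2}=\infty$. Using $|\partial_x^2k|\le\varepsilon x^{-2}+C_\varepsilon(1+x^C)$, we find that $J^*=J_{ss}-J_{s\eta}J_{\eta\eta}^{-1}J_{\eta s}$ equals $(\alpha-1+o_P(1))G$.

For every $\alpha>1$, therefore, $J^*\ge cn$ with probability tending to one. Eliminating $\hat\eta$ from (18) gives
$$J^*s=U_s+B/t+O_P(\sqrt n). \tag{19}$$
If $s\ge0$, then $1/t\le1/\xi_{(1)}$. If $s<0$, then $J^*s$ and $B/t$ have opposite signs. In both cases,
$$J^*|s|+1/t=O_P(|U_s|+\sqrt n+n^{1/\alpha}). \tag{20}$$

Let $\alpha>2$. Then $U/\sqrt n$ is asymptotically normal with the information matrix as covariance. By (20), $s=O_P(n^{-1/2})=o_P(\xi_{(1)})$. Hence $B/t=O_P(n^{1/\alpha})=o_P(\sqrt n)$, and (18) proves (iii).

Let $\alpha=2$. The variable $\partial_x\log f(\xi_1;\eta_0)$ has mean zero, and its second moment truncated at $z$ is asymptotic to $2c_0\log z$. Therefore $U_s/(c_0n\log n)^{1/2}\xrightarrow{D}N(0,1)$. By (20), $s=O_P((\log n/n)^{1/2})$. The terms of $G$ with $\xi_{(i)}\ge n^{-1/2}\log n$ then sum to $(c_0+o_P(1))n\log n$, by Chebyshev's inequality. The other terms sum to $O_P(n\log\log n)$, by (7) and (8). A second use of (20) gives $s=O_P((n\log n)^{-1/2})=o_P(\xi_{(1)})$. Thus $B/t=O_P(\sqrt n)$, and (19) proves (ii).

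Let $1<\alpha<2$. Given $\xi_{(1)},\dots,\xi_{(N)}$, the other observations form an i.i.d. sample from $f$ restricted to $(\xi_{(N)},\infty)$. The conditional mean of $a_nU_s$ therefore tends to $-\lambda_N(X_1)$, and its conditional variance is at most $CX_N^{\alpha-2}+o(1)$. Letting $N\to\infty$ shows that $a_nU_s\xrightarrow{P}-\lambda(X_1)$.

By (20), both $a_n/t$ and $a_nG|s|$ are $O_P(1)$. Now $Gs=\sum_{i\ge2}(1/\xi_{(i)}-1/t_i)$ is increasing in $s$. At $s=za_n$, $z>0$, its product with $a_n$ tends to $\sum_{i\ge2}(1/X_i-1/(X_i+z))$, which is unbounded in $z$. Hence $s=O_P(a_n)$. Multiply (19) by $t$ and use (3), (7), (8) and (15). This gives $\Phi(t/a_n)\to0$ in probability, and Lemma 2 proves (i).

Finally, for $1<\alpha\le2$ we have $J_{\eta s}s=o_P(\sqrt n)$, so the second row of (18) gives the limit law of $\hat\eta$. $\square$

**Proof of Theorem 3.** For $\alpha=1$, Lemma 1 gives $\pi(y)=e^{-y}$, and the claims follow. Otherwise, by (4),
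$$\Phi_M<\Phi_H<\Phi_0\quad(\alpha<1),\qquad\qquad\Phi_0<\Phi_H<\Phi_M\quad(\alpha>1).$$
By Lemma 2, this orders $Y_M$, $Y_H$ and $Y_0$ as claimed.

By Lemmas 1 and 2, $y\pi(y)$ increases from zero on $(0,Y_0)$ and decreases afterwards. Its limit at infinity is zero, because $\pi$ is integrable. Hence $\Phi_0\pi$ is integrable and
$$E[\Phi_0(X_1)\mid d]=\int_0^\infty(y\pi(y))'\,dy=0 .$$
By (5), $\Phi_0$ is strictly convex for $\alpha<1$ and strictly concave for $\alpha>1$. Jensen's inequality gives $\Phi_0(Y_P)<0$ in the first case and $\Phi_0(Y_P)>0$ in the second. Thus $Y_P>Y_0$ and $Y_P<Y_0$, respectively.

Next we check that all the variables are square integrable. This is clear for $Y_P$, and hence for the others when $\alpha<1$. Let $\alpha>1$. Concavity gives $\Phi_0(2Y_0)\le-\alpha$, so $Y_M<2Y_0$. It also gives $\Phi_0\ge1/2$ on $(0,Y_0/2)$. Let $v$ be the value of $y\pi(y)$ at $Y_0/2$. Since $\Phi_0$ is the derivative of $\log(y\pi)$ with respect to $\log y$, the density $\pi$ gives mass at most $2v$ to $(0,Y_0/2)$ and at least $v\log2$ to $(Y_0/2,Y_0)$. Therefore $P(X_1>Y_0/2\mid d)\ge1/4$, and $Y_M<2Y_0\le16Y_P$.

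For every square integrable function $Y$ of $d$,
$$E(X_1-Y)^2=R_P+E(Y-Y_P)^2 .$$
Since $0<|Y_H-Y_P|<|Y_M-Y_P|$ almost surely, the theorem follows. $\square$

### 4.2 Proofs of results presented in section 3

**Proof of Theorem 4.** We keep the notation of the proof of Theorem 2. Consistency was noted there. The maximum over $\mu\le\xi_{(1)}$ is not attained at $t=0$, since $D_0^\gamma$ grows like $t^{\gamma\hat\alpha}$ while the other terms change by $O(t^{\hat\alpha})$. So the estimator exists with probability tending to one. Differentiation in $\mu$ gives
$$\sum_{j\ge1}p_jw_j^{\gamma-1}=1,\qquad p_j=\frac{f(t_j)-f(t_{j+1})}{f(t)},\qquad w_j=\frac{D_j}{D_0}. \tag{21}$$
The $p_j$ are nonnegative and sum to one. Put $q_j=p_j/w_j$.

In the limit model, use the same formulas with $y_j$ in place of $t_j$, with $f(x)=\alpha x^{\alpha-1}$, and with $w_j=W_j/y^\alpha$. Define
$$Q_\gamma(y)=\sum_{j\ge1}q_jw_j^\gamma,\qquad\mathcal Z_\gamma=\{y>0:Q_\gamma(y)=1\}.$$
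Here $q_j=\alpha^{-1}(1-\alpha)ym_j$ increases in $y$, $w_j$ decreases in $y$, and $\Phi_M=\alpha(1-Q_0)$.

*Step 1: reduction to the limit model.* Choose $K$ with $K^{\alpha-1}<1/2$. With probability tending to one, the indices with $t_j\le Kt$ carry $p$-mass at least $1/2$. By (21), one of them has $w_j^{\gamma-1}\le2$, and so $w_j\ge1/4$. Since $f$ is decreasing, $w_j\le(t_{j+1}-t_j)/t$. For this index,
$$\xi_{(j+1)}-\xi_{(j)}\ge t/4\ge(\xi_{(j)}-\xi_{(1)})/(4K).$$
Thus either $\xi_{(j)}\le2\xi_{(1)}$ or $\xi_{(j+1)}\ge(1+1/(8K))\xi_{(j)}$. As $\xi_{(j)}=o_P(1)$, it follows that, for some $\varepsilon=\varepsilon(\alpha)>0$,
$$\Gamma_j\le3\Gamma_1\qquad\text{or}\qquad\Gamma_{j+1}\ge(1+\varepsilon)\Gamma_j .$$
For fixed $j$, these events have probabilities $(2/3)^{j-1}$ and $(1+\varepsilon)^{-j}$. The last index $\tau$ at which one of them occurs therefore has an exponential tail, and $t\le4\xi_{(\tau+1)}=O_P(a_n)$. In the limit model, the same argument bounds $\mathcal Z_\gamma$, for all $0\le\gamma\le1/2$, by
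$$\bar Y=1+4X_{\tau+1},$$
which has moments of all orders.

By Hölder's inequality,
$$\sum_{j\ge N}p_jw_j^{\gamma-1}\le\Big(\sum_{j\ge N}q_j\Big)^{1-\gamma}. \tag{22}$$
With $N=1$, this gives $\sum q_j\ge1$ at any root. In the limit model, therefore, $\mathcal Z_\gamma\subset[Y_M,\bar Y]$. In the sample,
$$\sum q_j=(\alpha^{-1}(1-\alpha)+o_P(1))\,t\,\mathcal A_M(1/x),$$
so $a_n/t=O_P(1)$, as in Step 2 of the proof of Theorem 2.

For large $N$, the right side of (22) is small in probability, uniformly in large $n$, by (7), (8) and $na_n\to0$. We may therefore pass to the limit term by term in (21), obtaining $Q_\gamma(t/a_n)\to1$ in probability. Since $Q_\gamma$ is continuous, $\mathcal Z_\gamma$ is nonempty and its distance from $t/a_n$ tends to zero in probability. Consequently,
$$R(\hat\mu_\gamma)\le R^*_\gamma:=E\sup_{z\in\mathcal Z_\gamma}(X_1-z)^2 .$$
The right side depends only on $\alpha$ and $\gamma$.

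*Step 2: a bound for the roots.* Let $z\in\mathcal Z_\gamma$. The inequality $w^\gamma\ge1+\gamma\log w$ and the monotonicity of $q_j$ and $w_j$ give
$$Q_0(z)-Q_0(Y_M)\le\gamma L,\qquad L=\sum_jq_j(\bar Y)\log^+(1/w_j(\bar Y)).$$
Since $\bar Y\ge1+X_1$, we have
$$q_j(\bar Y)\le C\bar Y/(1+X_j),\qquad w_j(\bar Y)\ge X_1^{1-\alpha}E_j/\bar Y .$$
Every $L^r$ norm of $1/(1+X_j)$ is $O(j^{-1/\alpha})$, which is summable. So $L$ has moments of all orders.

Write $ym_j=m(a,b)$, where $a=y_j/y$, $b=y_{j+1}/y$, and $m(a,b)$ is the mean of $1/x$ over $(a,b)$ with weight $x^{\alpha-1}$. This function decreases in both arguments and is homogeneous of degree $-1$. By Euler's identity,
$$m_j\ \ge\ \frac d{dy}(ym_j)=\frac{(a-1)|\partial_am|+(b-1)|\partial_bm|}y\ \ge\ \Big(1-\frac1a\Big)m_j\ \ge\ \frac{d_j}{y_jy_{j+1}} .$$
Thus $Q_0$ is continuously differentiable, and for any fixed $N\ge2$,
$$Q_0'\ge\kappa:=c\,d_N/(\bar Y+d_{N+1})^2\qquad\text{on }(0,\bar Y].$$
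Since $d_N\ge X_N(1-\Gamma_1/\Gamma_N)$, we can choose $N$ so large that $E\kappa^{-4}<\infty$. Hence
$$0\le(z-Y_M)/\gamma\le L/\kappa\quad\text{for all }z\in\mathcal Z_\gamma,\qquad E(L/\kappa)^2<\infty. \tag{23}$$

*Step 3: the derivative of the risk.* For $z\in\mathcal Z_\gamma$,
$$\frac{Q_0(z)-Q_0(Y_M)}\gamma=-\sum_jq_j(z)\,\frac{w_j(z)^\gamma-1}\gamma .$$
We have $\log w\le(w^\gamma-1)/\gamma\le w-1$. On $[Y_M,\bar Y]$, the ratios $w_j/E_j$ are almost surely bounded away from $0$ and $\infty$. The series is therefore dominated. By (23), uniformly in $z\in\mathcal Z_\gamma$ as $\gamma\downarrow0$,
$$\frac{z-Y_M}\gamma\to V:=\frac1{Q_0'(Y_M)}\sum_jp_j\,\frac1{w_j}\log\frac1{w_j},$$
where the sum is evaluated at $Y_M$. At this point $\sum p_j=\sum p_j/w_j=1$. The $w_j$ are almost surely not all equal, because $W_j/E_j\to1$. Strict convexity of $x\log x$ gives $V>0$.

The variable $V$ depends only on $d$. By (23), dominated convergence and Theorem 3,
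$$\lim_{\gamma\downarrow0}\frac{R_\gamma^*-R_M}\gamma=2E[V(Y_M-X_1)]=2E[V(Y_M-Y_P)]<0 .$$
Thus $R(\hat\mu_\gamma)\le R_\gamma^*<R_M$ for all sufficiently small $\gamma>0$. $\square$
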